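\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\e}{\mathrm e}
\newcommand{\g}{\mathsf g}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Noisy}{\mathsf{Noisy}}
\newcommand{\Down}{\mathsf{Down}}
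\newcommand{\Chain}{\mathsf{Chain}}

\title{Subpolynomial-Query Proximal Sampling Beyond Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\pi\propto\e^{-V}$ on $\R^d$ satisfy a log-Sobolev inequality (LSI) with constant $\alpha$. When $\nabla V$ is $\beta$-Lipschitz, recent samplers use $\beta/\alpha$ gradient queries, up to a subpolynomial factor. We replace $\beta$ by a \emph{coarse smoothness} constant $b$, defined through the covariances of the proximal conditionals. For smooth $V$ one may always take $b=2\beta$, but $b$ can be far smaller, and it is finite for many nondifferentiable potentials. Our sampler reaches total-variation error $\varepsilon$ with at most $(b/\alpha)\exp(C\sqrt{\Lambda\log\Lambda})$ gradient or subgradient queries, where $\Lambda$ is logarithmic in $d$, $\beta/\alpha$, $1/\varepsilon$ and the initial gradient. As a consequence, $d^{o(1)}$ black-box subgradient queries suffice for well-conditioned targets with $\ell_1$ penalties, total-variation penalties or hinge losses. The main tool is an ordinary differential equation that carries a Gaussian observation of the score from a fine smoothing scale to a coarser one. A Poincar\'e inequality (PI) gives a similar bound from a warm start. Finally, the exponent $1/2$ in the definition of coarse smoothness is sharp: any smaller exponent forces polynomial dependence on $\beta$.
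\end{abstract}

\section{Introduction}

The number of gradient queries needed to sample a smooth, well-conditioned density $\pi\propto\e^{-V}$ is now known to be subpolynomial in the dimension. OpenAI~\cite{openai} proved this for strongly log-concave targets. Guo, Yuan, He, Liang, Tao and Chen~\cite{guo} extended it to $\beta$-smooth potentials satisfying an $\alpha$-LSI, with the bound
\[
 C_\nu\,\kappa\,(d+\kappa+\varepsilon^{-1}+G_0)^\nu\qquad\text{for every }\nu>0 .
\]
Here $\kappa=\beta/\alpha$, and $G_0=|\nabla V(x_0)|^2/\beta$ for a supplied point $x_0$. Zou and Wang~\cite{zw} sharpened this to $\kappa\exp(C\sqrt{\Lambda\log\Lambda})$, where
\begin{equation}\label{eq:Lambda}
 \Lambda=\log(10+d+\kappa+\varepsilon^{-1}+G_0).
\end{equation}
As functions of $\kappa$ and $d$, both factors are close to optimal. There are lower bounds of $\Omega(\kappa)$ for $d\gtrsim\log^2\kappa$~\cite{zs}, and of $\exp(c\sqrt{\log d/\log\log d})$ at fixed $\kappa$~\cite{zw}.

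These upper bounds charge for the largest curvature of $V$, however thin the region where it occurs. For $V(x)=|x|^2/2+\norm{Ox}_1$, with $O$ an unknown rotation, they give nothing. Rounding the corners at width $d^{-c}$ makes $\kappa$ polynomial in $d$. Bounds designed for Lipschitz potentials~\cite{gll,fyc} pay the squared Euclidean Lipschitz constant of the nonsmooth part, which here equals $d$. We therefore ask:
\emph{how much smoothness does subpolynomial-query sampling require?}

We answer in terms of the conditionals of the proximal sampler~\cite{lst,ccsw}. At step size $t$, smoothness makes their covariance $t(I+O(\beta t))$. We show that the weaker estimate $t(I+O(\sqrt{bt}))$ is enough, and that $b$ then takes the place of $\beta$.

\paragraph{Contributions.}
Put $\kappa_*=b/\alpha$. All upper bounds hold on every execution.
\begin{itemize}[leftmargin=*]
\item Under LSI, $\kappa_*\exp(C\sqrt{\Lambda\log\Lambda})$ queries suffice (Theorem~\ref{thm:lsi}). The choice $b=2\beta$ recovers the bounds of~\cite{guo,zw}. The gain is polynomial in $d$ whenever $\beta/b$ is, and $V$ need not be differentiable. The warm-start bound under PI improves in the same way (Theorem~\ref{thm:pi}).
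\item Suppose $V$ is a $\beta_0$-smooth function plus $L_i$-Lipschitz functions of orthogonal projections $P_ix$. Then one can take $b=C(\beta_0+\norm{\sum_iL_iP_i}^2)\log d$ (Proposition~\ref{prop:structure}). No convexity is needed for this estimate, and the sampler is not told the decomposition.
\item If $\sqrt{t}$ is weakened to $t^\sigma$ with $0<\sigma<1/2$, then $\Omega(\beta^{(1-2\sigma)/(2-2\sigma)})$ gradient queries are necessary (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Technical overview.}
Let $g_t=-\nabla\log(\pi*\N(0,tI))$. Following~\cite{openai}, we reduce sampling to producing observations $\N(\lambda g_t(y),I)$. For a smooth potential, the fluctuations of $\nabla V$ at scale $t$ are of order $\beta\sqrt t$, so they fade as $t$ decreases. Under coarse smoothness they can be of order $\sqrt b$ at every scale. We must therefore descend to a scale that is polynomially small, and a recursion that branches at each step of this descent is too expensive.

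Our \emph{lifting flow} converts one observation at a finer scale into one observation at the current scale, so the descent is a single chain ending in one query. The correction made by the flow is quadratic in $\lambda$. We compute it from observations that either need less accuracy or have a smaller $\lambda$, and a suitable ladder of values of $\lambda$ keeps the recursion shallow. We also use the tensor estimates and the stationary centering flow of~\cite{openai}, and the independent re-evaluation of centers from~\cite{zw}. We prove the versions that we need.

\section{Background and main results}

\paragraph{Assumption on the target distribution.}
Let $d\ge2$ and let $\pi\propto\e^{-V}$ be a probability density. We assume that
\begin{equation}\label{eq:regular}
 V=U_0+U_1-U_2,\qquad \nabla U_0\text{ is $\beta$-Lipschitz},\qquad U_1,U_2\text{ are convex and $\sqrt\beta$-Lipschitz}.
\end{equation}
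A query at $x$ returns $\nabla V(x):=\nabla U_0(x)+\nabla U_1(x)-\nabla U_2(x)$, for fixed measurable choices of the subgradients. The algorithm sees neither the summands nor any function value. The setting of~\cite{guo} is $U_1=U_2=0$.

\paragraph{Notations and definitions.}
We write $|\cdot|$ for the Euclidean norm of a vector or tensor and $\norm\cdot$ for the operator norm. The standard Gaussian density is $\gamma$, and $G,G',G''$ denote fresh independent draws from it. We use total variation $\TV$, the Wasserstein distance $W_1$, and the divergences $\KL$, $\chi^2$ and $D_2=\log(1+\chi^2)$. Unless stated otherwise, $C$ denotes an absolute constant.

\subsection{The proximal sampler}
For $t>0$ put
\[
 \pi_t=\pi*\N(0,tI),\qquad V_t=-\log\pi_t,\qquad g_t=\nabla V_t,\qquad q_y^t(x)\propto\e^{-V(x)-|x-y|^2/(2t)}.
\]
One iteration of the proximal sampler with step size $t$ moves $x$ to $y\sim\N(x,tI)$ and then draws from $q_y^t$. For $X\sim q_y^t$, differentiation under the integral gives
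\begin{equation}\label{eq:tweedie}
 g_t(y)=\E\nabla V(X)=(y-\E X)/t,\qquad t\nabla^2V_t(y)=I-t^{-1}\Cov X .
\end{equation}

\begin{definition}[Coarse smoothness]\label{def:coarse}
The potential $V$ is \emph{$b$-coarsely smooth} if
\[
 \norm{t^{-1}\Cov(q_y^t)-I}\le\sqrt{bt}\qquad\text{for all }y\in\R^d\text{ and }0<t\le1/b .
\]
Equivalently, $\norm{\nabla^2V_t}\le\sqrt{b/t}$ for these $t$. The property persists when $b$ is increased.
\end{definition}

\begin{proposition}[Sources of coarse smoothness]\label{prop:structure}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $\nabla V$ is $\beta$-Lipschitz, then $V$ is $2\beta$-coarsely smooth.
\item Let $V(x)=U(x)+\sum_{i=1}^m\phi_i(P_ix)$, where $\nabla U$ is $\beta_0$-Lipschitz, $\phi_i$ is $L_i$-Lipschitz, and the $P_i$ are nonzero orthogonal projections. Put $L=\norm{\sum_iL_iP_i}$. Then $V$ is $b$-coarsely smooth with $b=C(\beta_0+L^2)\log d$.
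\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:structure}.

\subsection{Functional inequalities}
We use the normalizations
\[
 \operatorname{Ent}_\pi(f^2)\le\tfrac2\alpha\E_\pi|\nabla f|^2\quad(\alpha\text{-LSI}),\qquad
 \Var_\pi f\le\tfrac1\alpha\E_\pi|\nabla f|^2\quad(\alpha\text{-PI}).
\]
The first implies the second. Either one passes from $\pi$ to $\pi_t$ with constant $(\alpha^{-1}+t)^{-1}$. See~\cite{bgl} for background.

\begin{proposition}[{Exact proximal sampler~\cite[Thms.~3 and~4]{ccsw}}]\label{prop:ideal}
Under $\alpha$-LSI, each iteration with step size $t$ divides the KL divergence from the target by at least $(1+\alpha t)^2$. Under $\alpha$-PI, the same holds for the $\chi^2$ divergence.
\end{proposition}

\subsection{Sampling guarantees}
In both theorems, $V$ satisfies~\eqref{eq:regular} and is $b$-coarsely smooth, and $\alpha,b,\beta$ are known. By increasing $b$ and then $\beta$ if necessary, we assume $\alpha\le b\le2\beta$. Recall that $\kappa=\beta/\alpha$ and $\kappa_*=b/\alpha$.

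\begin{theorem}[Coarsely smooth targets under LSI]\label{thm:lsi}
Let $\pi$ satisfy $\alpha$-LSI, let $x_0\in\R^d$ be given, and let $0<\varepsilon<1/4$. Put $G_0=|\nabla V(x_0)|^2/\beta$ and define $\Lambda$ by~\eqref{eq:Lambda}. There is an algorithm whose output law $\widehat\pi$ satisfies $\TV(\widehat\pi,\pi)\le\varepsilon$ and whose number of queries never exceeds
\[
 \kappa_*\exp\bigl(C\sqrt{\Lambda\log\Lambda}\bigr).
\]
\end{theorem}

\begin{theorem}[Coarsely smooth targets under PI]\label{thm:pi}
Let $\pi$ satisfy $\alpha$-PI and let $0<\varepsilon<1/4$. Suppose that $Q_{\rm init}$ queries produce a draw from a law $\eta_0$ with $D_2(\eta_0\Vert\pi)\le B$, where $B\ge1$ is known. Define $\Lambda$ by~\eqref{eq:Lambda} with $B$ in place of $G_0$. Then TV error $\varepsilon$ is attained with a number of queries that never exceeds
\[
 Q_{\rm init}+\kappa_*B\exp\bigl(C\sqrt{\Lambda\log\Lambda}\bigr).
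\]
\end{theorem}

\paragraph{Interpretation.}
The parameter $\beta$ now appears only inside $\Lambda$. It may be any polynomial in $d$, and the cost is still $d^{o(1)}$ at fixed $\kappa_*$, $\varepsilon$ and $G_0$. For smooth potentials, Proposition~\ref{prop:structure}(a) shows that the two theorems contain~\cite[Thms.~3 and~4]{guo} and the upper bounds of~\cite{zw}. It also transfers the lower bounds of~\cite{zs,zw} to our class. Thus neither the exponent $1$ of $\kappa_*$ nor the exponent $1/2$ of $\Lambda$ in Theorem~\ref{thm:lsi} can be lowered.

\section{Implementation of the proximal sampler}

We draw from a proximal conditional by running the heat flow backward in short steps. We first express one step through exact values of the fields $g_s$. We then replace those values by recursively generated noisy observations.

\subsection{Normalization and local coordinates}
Rescale space so that $b=1$. Then $\alpha=1/\kappa_*$ and $1/2\le\beta\le\kappa$, and $g_t$ is $t^{-1/2}$-Lipschitz for $t\le1$. Errors will be measured against the weight
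\[
 \omega(y)=M+|y|,\qquad M=|\nabla V(0)|+4\beta\sqrt d\ \ge\sqrt d .
\]

\begin{lemma}[Growth and fine-scale approximation]\label{lem:basic}
Let $0<t\le s\le1/8$ and $y\in\R^d$. Then $|g_t(y)|\le8\omega(y)$, and for $Y\sim\N(y,sI)$,
\[
 \E|\nabla V(Y)-g_t(Y)|\le C\beta d\sqrt{t/s}\;\omega(y).
\]
\end{lemma}
The proof is in Appendix~\ref{app:basic}.

Fix $y$ and $t\le1/8$. For $0\le\rho\le1/2$ and $j\ge1$, define
\[
 K^{(j)}_\rho(x)=t^{(j-1)/2}\,\nabla^jV_{(1-\rho^2)t}(y+\rho\sqrt t\,x),\qquad \g=K^{(1)},\qquad K=K^{(2)} .
\]
Thus $\g_0\equiv g_t(y)$, $\norm K\le2$, and $\nabla_xK^{(j)}=\rho K^{(j+1)}$. Let $\nu_\rho$ be the law of $\rho Z+\sqrt{1-\rho^2}\,G$, where $y+\sqrt tZ\sim q_y^t$. By reversibility of the Ornstein--Uhlenbeck semigroup,
\begin{equation}\label{eq:nu}
 \nu_\rho(x)=\gamma(x)\,\pi_{(1-\rho^2)t}(y+\rho\sqrt t\,x)/\pi_t(y).
\end{equation}

For a small $r$ chosen below, put $t'=(1-r^2)t$. The \emph{backward step} $\mathcal R_t(y,\cdot)$ is the law of $y+r\sqrt t\,x$ with $x\sim\nu_r$. By~\eqref{eq:nu}, it is the law at time $t'$ of Brownian motion started from $\pi$, given that it is at $y$ at time $t$. The definition of $\nu_\rho$ also gives
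\begin{equation}\label{eq:reserve}
 x\sim\nu_{2r}\quad\Longrightarrow\quad y+\sqrt t\,\bigl(\tfrac r2x+\tfrac{\sqrt3}2rG\bigr)\sim\mathcal R_t(y,\cdot).
\end{equation}

\subsection{The lifting flow}

\begin{proposition}[Lifting flow]\label{prop:lift}
Let $0\le\lambda\le1$, and consider the system, with time $\rho\in[0,1/2]$,
\begin{equation}\label{eq:lift}
 \dot x=-\sqrt t\,\g_\rho(x)+\lambda K_\rho(x)p,\qquad
 \dot w=\rho\lambda^2K_\rho(x)^2p,\qquad p:=w-\lambda\g_\rho(x).
\end{equation}
If $(x,p)\sim\nu_\rho\otimes\gamma$ at one time $\rho$, then this holds at all times. In that case $w\sim\N(\lambda g_t(y),I)$ at $\rho=0$.
\end{proposition}
\begin{proof}
The vector field is smooth with linear growth, so its flow is global. Let $\partial_l^*=-\partial_l+x_l+\rho\sqrt t\,\g_l$ be the adjoint of $\partial_l$ in $L^2(\nu_\rho)$. Let $\nabla_x^*$ be the associated divergence, and let $\nabla_p^*$ be its analogue for $\gamma$. Put $D=\partial_\rho-\sqrt t\,\g\cdot\nabla_x$.

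The equation $\partial_sV_s=\frac12\Delta V_s-\frac12|\nabla V_s|^2$ and~\eqref{eq:nu} give $\partial_\rho\log\nu_\rho=-\sqrt t\,\nabla_x^*\g$. This is the continuity equation for the velocity $-\sqrt t\,\g$. Write $K_S$ for the entry of $K^{(|S|)}$ with index list $S$. Differentiating the equation for $V_s$ gives
\[
 \partial_\rho K_S=\sum_l\Bigl(x_lK_{lS}-\rho K_{llS}+\rho\sqrt t\sum_{A\subseteq S}K_{lA}K_{lA^c}\Bigr).
\]
After separating the terms $A=\emptyset$ and $A=S$, we obtain
\begin{equation}\label{eq:DK}
 DK_S=\sum_l\partial_l^*K_{lS}+\rho\sqrt t\sum_{\emptyset\ne A\subsetneq S}\sum_lK_{lA}K_{lA^c}.
\end{equation}
In particular $D\g=\nabla_x^*K$. Along~\eqref{eq:lift}, therefore,
\[
 \dot p=\rho\lambda^2K^2p-\lambda(D\g+\rho\lambda K^2p)=-\lambda\nabla_x^*K .
\]
In the coordinates $(x,p)$, differentiation along the flow is thus $D+\lambda\mathcal A_\rho$, where
\begin{equation}\label{eq:A}
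 \mathcal A_\rho=(Kp)\cdot\nabla_x-(\nabla_x^*K)\cdot\nabla_p=\nabla_p^*K\nabla_x-\nabla_x^*K\nabla_p .
\end{equation}
The last form shows that $\mathcal A_\rho\phi$ has mean zero under $\nu_\rho\otimes\gamma$ for every test function $\phi$. Hence $\nu_\rho\otimes\gamma$ solves the continuity equation of the full flow.
\end{proof}

We call $\lambda$ the \emph{gain}. Running~\eqref{eq:lift} from $\rho=r$ to $0$ turns an observation of $g_{t'}$ at a point drawn from $\mathcal R_t(y,\cdot)$ into an observation of $g_t(y)$ with the same gain. For $\lambda=0$, the $x$ equation is the usual probability flow.

\subsection{Finite circuits}
A \emph{circuit} at scale $t$ with gain $\mu$ is a finite list of \emph{gates} $\mu g_s(\sqrt t\,a)$. Here $(1-5r^2)t\le s\le t$, and the \emph{argument} $a$ is a linear combination, with scalar coefficients, of the input vectors and of earlier gates. A \emph{readout} is a linear combination of further values $g_s(\sqrt t\,a)$ of this form, called its \emph{outer terms}. It has \emph{size} at most $Q$ if it has at most $Q$ gates and outer terms in total, and all coefficients have modulus at most $Q$.

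\begin{proposition}[Three readouts]\label{prop:circuits}
There is an absolute constant $C_0$ such that the following holds for every large enough constant $C_1$ and all large integers $k$. Put $r=k^{-C_0-1}$ and $Q=k^{C_1}$, and let $\lambda,t>0$ satisfy $\max(\lambda,\sqrt t)\le\mu\le1/Q$. There are readouts $f_1,f_2,f_3$ of size at most $Q$, with coefficients independent of $V$, that have the following properties. For any $y$, let
\[
 c=y/\sqrt t,\qquad Y'\sim\mathcal R_t(y,\cdot),\qquad c'=Y'/\sqrt t,\qquad w=\lambda g_{t'}(Y')+G' .
\]
Then, up to an error $Q2^{-k}\omega(y)$ in $W_1$,
\begin{enumerate}[label=(\alph*)]
\item $G+\mu f_1(c,G)$ has law $\nu_{2r}$;
\item $w+(\lambda^2/\mu)f_2(c,c',w,G)$ has law $\N(\lambda g_t(y),I)$;
\item $G+\lambda f_3(c,c',G,G')$ has law $\N(\lambda g_t(y),I)$.
\end{enumerate}
Each readout is $Q$-Lipschitz in each input. For arbitrary inputs $u_1,u_2,\dots$, every argument $a$ satisfies $\omega(\sqrt t\,a)\le Q(M+\sqrt t\sum_l|u_l|)$. The coefficient of the input $c$ in any argument lies in $[0,1]$. In the outer terms of $f_3$ this coefficient is zero, and $s=t'$.
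\end{proposition}

Appendix~\ref{app:circuits} gives the proof. Parts (a) and (b) discretize the probability flow and the lifting flow. Part (c) discretizes the centering flow of~\cite{openai}. Its outer terms see $c$ only through gates, which limits how often an unknown center must be re-evaluated.

\subsection{Implementing one backward step}\label{sec:recursion}
Let $n$ be a large integer, and set
\begin{gather*}
 k=n^3,\qquad J=2\lceil3k/r^2\rceil,\qquad R=Q^{10},\qquad v=Q^{-2},\qquad\theta=R^{-n},\\
 \lambda_i=R^{-5i}\,\theta^{30(1+(3/2)^i)},\qquad i^-=\min(i,0)-2,\qquad\tau=\lambda_0^2 .
\end{gather*}
We fix $C_1$ large enough that $J\le Q$. For integers $i\ge-3n-2$,
\begin{equation}\label{eq:ladder}
 \lambda_i\le\theta^{10\max(1,i)},\qquad
 R^5\lambda_i^2\le\lambda_{i+1}\lambda_{i^-},\qquad
 R^{10}\max(\lambda_i,\lambda_0)\le\lambda_{i^-}.
\end{equation}
For the middle inequality, use $\lambda_{i^-}\ge\lambda_{i-2}$ and $\frac32+\frac49<2$.

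The algorithm represents unknown vectors symbolically. An \emph{expression} is a formal sum $c=u+\sum_la_lX_l$, where $u$ is a known vector and the $X_l$ are symbols. Its \emph{mass} is $\sum_l|a_l|$. A \emph{symbol} $[i,t,c]$ of \emph{rung} $i$ stands for the vector $\lambda_ig_t(\sqrt t\,c)$, where $c$ is a previously formed expression. We use the same letter for an expression and its value.

The procedure $\Eval(X,\ell)$ will approximate $\N(X,I)$ at accuracy level $\ell$. From independent calls to it, define
\[
 \Noisy(c,\sigma^2,\ell)=u+\sum_la_l\Eval(X_l,\ell)+\Bigl(\sigma^2-\sum_la_l^2\Bigr)^{1/2}G .
\]

\paragraph{The procedure $\Eval([i,t,c],\ell)$.}
If $\ell\le\max(i,0)$, return $G$. Otherwise put
\[
 \mu=\lambda_{i^-}/R,\qquad \ell^-=\ell-\max(1,i).
\]
Readouts become expressions as follows. Every gate, and every outer term of $\mu f_1$, is written as a multiple of a symbol of rung $i^-$. Every outer term of $(\lambda^2/\mu)f_2$ is written as a multiple of a symbol of rung $i+1$. The call uses two subroutines.
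\begin{itemize}[leftmargin=*]
\item $\Down(t,c)$ draws $G$ and returns $\sqrt t\,\Noisy\bigl(c+\frac r2(G+\mu f_1(c,G)),\frac34r^2,\ell^-\bigr)$.
\item $\Chain(\lambda,t,c)$ sets $t_j=(1-r^2)^jt$, $\lambda^{(j)}=(1+v)^{j/2}\lambda$ and $c_0=c$, and proceeds in three stages.
\begin{enumerate}
\item For $0\le j<J/2$, let $Y_{j+1}=\Down(t_j,c_j)$. For $J/2\le j<J$, let $Y_{j+1}=Y_j+r\sqrt{t_j}\,G$. In both cases $c_{j+1}$ is the known vector $Y_{j+1}/\sqrt{t_{j+1}}$.
\item Make one query and set $w_J=\lambda^{(J)}\nabla V(Y_J)+G$.
\item For $j=J-1,\dots,0$, take $f_2$ for the parameters $t_j,\lambda^{(j+1)}$, draw $G$, and set
\[
 w_j=\frac1{\sqrt{1+v}}\,\Noisy\Bigl(w_{j+1}+\frac{(\lambda^{(j+1)})^2}\mu f_2\bigl(c_j,Y_{j+1}/\sqrt{t_j},w_{j+1},G\bigr),\,v,\,\ell\Bigr).
\]
Return $w_0$.
\end{enumerate}
\end{itemize}
The call itself draws $Y'=\Down(t,c)$ and $G,G'$. With $\lambda=\sqrt{1+v}\,\lambda_i$, it writes
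\[
 \lambda f_3(c,Y'/\sqrt t,G,G')=\sum_la_l\cdot R\lambda\,g_{t'}(\sqrt{t'}\,\tilde c_l)
\]
with expressions $\tilde c_l$, and returns
\[
 \frac1{\sqrt{1+v}}\Bigl(G+\sum_la_l\Chain(R\lambda,t',\tilde c_l)+\Bigl(v-\sum_la_l^2\Bigr)^{1/2}G''\Bigr).
\]

Finally, let $\widehat{\mathcal R}_t(y,\cdot)$ be the law of $\Down(t,y/\sqrt t)$, run with $i^-=-2$, $\mu=\lambda_{-2}/R$ and $\ell^-=n$.

\begin{proposition}[Backward-step guarantee]\label{prop:step}
Let $n$ exceed an absolute constant, and suppose $\beta d\le2^k$. Then $\tau\ge n^{-Cn}$. For all $t\le\tau$ and $y\in\R^d$, a draw from $\widehat{\mathcal R}_t(y,\cdot)$ uses at most $n^{Cn}$ queries, and
\[
 \TV\bigl(\widehat{\mathcal R}_t(y,\cdot),\mathcal R_t(y,\cdot)\bigr)\le n^{-n^2}\omega(y).
\]
\end{proposition}
The proof is in Appendix~\ref{app:recursion}.

\paragraph{The outer algorithm.}
The inputs are an initial sample $X_0$ and integers $n,N$. Translate coordinates so that $X_0$ is the origin. Put $t_j=(1-r^2)^j\tau$, $s=t_J$ and $Z=X_0+\sqrt s\,G$. Repeat the following $N$ times, and then output $Z$ in the original coordinates:
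\[
 Y_0=Z+\sqrt{\tau-s}\,G,\qquad Y_{j+1}\sim\widehat{\mathcal R}_{t_j}(Y_j,\cdot)\quad(0\le j<J),\qquad Z\gets Y_J .
\]
With the exact kernels $\mathcal R_{t_j}$, this is the proximal sampler for $\pi_s$ with step size $\tau-s\ge\tau/2$. Let $\eta_N$ be the output law of that exact chain.

\subsection{Accumulation of approximation errors}
As in~\cite{guo}, we average the local errors along the exact chain.

\begin{proposition}\label{prop:transfer}
Assume the hypotheses of Proposition~\ref{prop:step}. If $\pi$ satisfies $\alpha$-PI and $\KL(\Law X_0\Vert\pi)\le B_0$, then the outer algorithm makes at most $Nn^{Cn}$ queries, and
\[
 \TV(\widehat\pi,\pi)\le\TV(\eta_N,\pi_s)+(NJ+1)\,n^{-n^2}(d+\kappa+B_0)^C .
\]
\end{proposition}
\begin{proof}
Every $\pi_t$ with $0\le t\le1$ satisfies PI with constant $1/(2\kappa_*)$. Hence $\log\E_{\pi_t}\exp((F-\E_{\pi_t}F)/\sqrt{2\kappa_*})\le1$ for $1$-Lipschitz $F$; see~\cite[App.~D]{guo}. Let $\bar x$ be the mean of $\pi$. The variational formula for entropy gives
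\[
 \KL(\Law Y\Vert\pi_t)\le B_0\quad\Longrightarrow\quad\E|Y-\bar x|\le\sqrt{2\kappa_*}\,(\sqrt d+B_0+1).
\]
By data processing, this applies to $X_0$ and to every point $Y$ of the exact chain.

From~\eqref{eq:regular} and $\beta\ge1/2$ we have
\begin{equation}\label{eq:increment}
 |\nabla V(x)-\nabla V(x')|\le\beta(|x-x'|+6).
\end{equation}
Since $\E_\pi\nabla V=0$, it follows that $|\nabla V(x)|\le\beta(|x-\bar x|+\sqrt{\kappa_*d}+6)$. In the translated coordinates the weight is $\omega(Y)=|\nabla V(X_0)|+4\beta\sqrt d+|Y-X_0|$, so $\E\omega(Y)\le(d+\kappa+B_0)^C$.

Condition on $X_0$ and replace the $NJ$ implemented kernels by exact ones, from first to last. By Proposition~\ref{prop:step}, each replacement costs at most $n^{-n^2}\E\omega(Y)$ in TV, where $Y$ is a point of the exact chain.

Finally, translating $\pi$ by $h$ changes it by at most $|h|\,\E_\pi|\nabla V|$ in TV. Thus $\TV(\pi_s,\pi)\le\sqrt{sd}\,\E_\pi|\nabla V|$, and $\sqrt s\le2^{-4k}\le n^{-n^2}$.
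\end{proof}

\section{Sampling under LSI}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
One query determines $G_0$. Draw $X_0\sim\N(x_0,\beta^{-1}I)$. By LSI and~\eqref{eq:regular},
\[
 \KL(\Law X_0\Vert\pi)\le\frac1{2\alpha}\E|\nabla V(X_0)-\beta(X_0-x_0)|^2\le C\kappa(G_0+d)=:B_0 .
\]
The law $\pi_s$ satisfies LSI with constant $1/(2\kappa_*)$. By Proposition~\ref{prop:ideal} and Pinsker's inequality, $N=\lceil C\kappa_*\Lambda/\tau\rceil$ iterations give $\TV(\eta_N,\pi_s)\le\varepsilon/2$.

The other error term in Proposition~\ref{prop:transfer} is then at most $\e^{C\Lambda}n^{Cn-n^2}$. Choose $n=\lceil C'\sqrt{\Lambda/\log\Lambda}\rceil$ with $C'$ a large absolute constant. This makes that term at most $\varepsilon/2$, and it ensures $\beta d\le2^{n^3}$. The number of queries is at most $1+Nn^{Cn}\le\kappa_*\exp(C\sqrt{\Lambda\log\Lambda})$.
\end{proof}

\paragraph{A smooth non-log-concave example.}
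For an unknown orthonormal basis $(o_i)$, let
\[
 V(x)=\tfrac12|x|^2+2\sum_{i=1}^d\sqrt{d^{-2}+\sin^2\ip{o_i}x}.
\]
This potential is smooth and nonconvex, and $\nabla V(0)=0$. Bounded perturbation in each coordinate and tensorization give $\alpha\ge\e^{-2}$. The smoothness constant is of order $d$, so the bounds of~\cite{guo,zw} are $d^{1+o(1)}$ at fixed accuracy. Proposition~\ref{prop:structure}(b) gives $b=O(\log d)$, so Theorem~\ref{thm:lsi} gives $\exp(O(\sqrt{\log d\log\log d}))$.

\paragraph{Nondifferentiable examples.}
Corners need not be rounded off.

\begin{corollary}
In Proposition~\ref{prop:structure}(b), suppose each $\phi_i$ is a difference of two convex $L_i$-Lipschitz functions, and suppose $\pi$ satisfies $\alpha$-LSI. Put
\[
 \bar\kappa=1+(\beta_0+L^2)/\alpha,\qquad\bar\Lambda=\log\bigl(10+d+\bar\kappa+\varepsilon^{-1}+|\nabla V(x_0)|^2/\alpha\bigr).
\]
Then $\bar\kappa\exp(C\sqrt{\bar\Lambda\log\bar\Lambda})$ subgradient queries suffice for TV error $\varepsilon$.
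\end{corollary}
\begin{proof}
Taking a trace gives $\sum_iL_i\le dL$. Apply Theorem~\ref{thm:lsi} with $b=C\alpha\bar\kappa\log d$ and $\beta=d^2b$.
\end{proof}

For $\norm{Ox}_1$, and for a group-lasso penalty with disjoint groups, $L=1$. For the total variation $\sum_{i\sim j}|x_i-x_j|$ on a graph of maximum degree $\Delta$, $L\le\sqrt2\,\Delta$. For hinge or absolute losses of $\ip{a_i}x$ with unit vectors $a_i$, $L=\norm{\sum_ia_ia_i^{\mathrm T}}$. If $L=O(1)$ and $U$ is $1$-strongly convex and $O(1)$-smooth, each of these targets costs $(d/\varepsilon)^{o(1)}$ queries from any start with polynomially bounded gradient.

\section{Sampling under PI and sharpness}

\subsection{Proof of Theorem~\ref{thm:pi}}
Draw $X_0\sim\eta_0$. Its KL divergence from $\pi$ is at most $B$, and its $\chi^2$ divergence is at most $\e^B$. By Proposition~\ref{prop:ideal}, $N=\lceil C\kappa_*(B+\log\varepsilon^{-1})/\tau\rceil$ iterations give $\TV(\eta_N,\pi_s)\le\varepsilon/2$. Apply Proposition~\ref{prop:transfer} with $B_0=B$ and choose $n$ as under LSI. The query bound follows from $B+\log\varepsilon^{-1}\le2B\Lambda$.\qed

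\subsection{The exponent in coarse smoothness}
One might hope that any positive power of $t$ would do in Definition~\ref{def:coarse}. For gradient oracles, the square root is the threshold.

\begin{theorem}[No smaller exponent suffices]\label{thm:lower}
Fix $0<\sigma<1/2$. There are $c_\sigma,C_\sigma>0$ such that, for all $d\ge2$ and all large $\beta$, there is a family of $C^\infty$ potentials with the following properties. Each has a $\beta$-Lipschitz gradient, satisfies $\e^{-2}$-LSI, has $G_0\le1$ at $x_0=0$, and obeys
\[
 \norm{t^{-1}\Cov(q_y^t)-I}\le C_\sigma t^\sigma\qquad(y\in\R^d,\ 0<t\le1).
\]
Any randomized algorithm with TV error at most $1/10$ on the family needs a budget of at least $c_\sigma\beta^{(1-2\sigma)/(2-2\sigma)}$ gradient queries.
\end{theorem}
The construction, in Appendix~\ref{app:lower}, replaces a linear tilt of a Gaussian by a fine staircase. The tilt is visible only to queries that land on one of the narrow steps.

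\section{Conclusions and Discussions}
The leading factor in the cost of proximal sampling is governed by the covariances of its conditionals. Pointwise curvature affects only the subpolynomial factor, and it may even be infinite.

Our bounds concern query complexity, and their constants are large. The dependence on $1/\varepsilon$ is subpolynomial but not polylogarithmic. We have not tried to exploit convexity to lower the power of $\kappa_*$. Theorem~\ref{thm:lower} does not cover oracles that also return function values.

\appendix

\section{Related Work}
The closest works are~\cite{openai,guo,zw}. From~\cite{openai} we take noisy conditional means as the recursive primitive, the stationary centering flow, and the Appell-polynomial method behind Lemma~\ref{lem:flat}. Zou and Wang~\cite{zw} made that construction uniform in the approximation order. They supply every use of an unknown center with an independent evaluation, as $\Noisy$ does here. Our outer comparison and initialization follow~\cite{guo}. Polynomial collocation was used for sampling in~\cite{lsv}. The lifting flow, the chain of scales and the ladder of gains are the additions that remove the need for a pointwise Hessian bound.

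Nonsmooth targets have been treated by Langevin schemes~\cite{cdjb,hhp,xz}, by rejection sampling inside the proximal sampler~\cite{gll,fyc}, and by assuming a conditional sampling oracle for the nonsmooth term~\cite{mou,lst,lc}. We use no oracle for an individual term.

Hessian bounds along the heat flow are the input to the multiscale Bakry--\'Emery criterion~\cite{bbd}. The rate $t^{-1/2}$ appears for globally Lipschitz perturbations in~\cite{fms,bp}. Proposition~\ref{prop:structure}(b) obtains this rate with $\norm{\sum_iL_iP_i}$ in place of the global Lipschitz constant.

\section{Auxiliary estimates}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
For $t\le1/4$ we have $\Cov(q_y^t)\preceq2tI$. Hence~\eqref{eq:tweedie} and~\eqref{eq:increment} give
\begin{equation}\label{eq:mean}
 |g_t(y)-\nabla V(y-tg_t(y))|\le\beta(\sqrt{2td}+6)\le5\beta\sqrt d .
\end{equation}
The field $g_{1/4}$ is $2$-Lipschitz, so $y\mapsto y-g_{1/4}(y)/4$ is a bijection with a $2$-Lipschitz inverse. Applying~\eqref{eq:mean} at the preimages of $x$ and $0$ gives
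\[
 |\nabla V(x)|\le|\nabla V(0)|+10\beta\sqrt d+4|x|\le4\omega(x).
\]
Substituting into~\eqref{eq:mean} yields $(1-4t)|g_t(y)|\le|\nabla V(0)|+15\beta\sqrt d+4|y|$. This proves the first claim.

For any $z$, the Gaussian LSI gives
\[
 \KL(q_z^t\Vert\N(z,tI))\le\tfrac t2\E_{q_z^t}|\nabla V|^2\le Ct\,\omega(z)^2 .
\]
Use Talagrand's inequality for the Lipschitz field $\nabla U_0$, and Pinsker's inequality for the bounded fields $\nabla U_1,\nabla U_2$. This gives
\[
 |g_t(z)-\E\nabla V(z+\sqrt t\,G)|\le C\beta\sqrt t\,\omega(z).
\]
Next let $U$ be smooth, convex and $\sqrt\beta$-Lipschitz. For every $h$, Gaussian integration by parts gives $\E\norm{\nabla^2U(Y+h)}\le\E\Delta U(Y+h)\le\sqrt{\beta d/s}$. Therefore
\[
 \E|\nabla U(Y+h)-\nabla U(Y)|\le|h|\sqrt{\beta d/s}.
\]
By mollification, this holds for $U_1$ and $U_2$. Thus $\E|\nabla V(Y+\sqrt t\,G)-\nabla V(Y)|\le C\beta d\sqrt{t/s}$. The second claim follows because $\E\omega(Y)\le2\omega(y)$.\qed

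\subsection{Proof of Proposition~\ref{prop:structure}}\label{app:structure}
(a) Let $t\le1/(2\beta)$. By the Cram\'er--Rao and Brascamp--Lieb inequalities, the eigenvalues of $t^{-1}\Cov(q_y^t)$ lie in $[(1+\beta t)^{-1},(1-\beta t)^{-1}]$. They differ from $1$ by at most $2\beta t\le\sqrt{2\beta t}$.

(b) Mollifying $U$ and each $\phi_i$ preserves the hypotheses and approximates $V$ uniformly, so the covariances converge. We may therefore assume that all these functions are smooth with bounded Hessians. Put $b_0=\beta_0+L^2$, $\psi_i=\phi_i\circ P_i$ and $\psi=\sum_i\psi_i$. Note that $|\nabla\psi|\le\sum_iL_i\le dL$. With $X\sim q_y^t$, let
\[
 h(t)=\sup_y\norm{\nabla^2V_t(y)},\qquad A(t)=\sup_y\norm{\E\nabla^2V(X)},\qquad\Sigma(t)=\sup_y\norm{\Cov\nabla V(X)} .
\]
Since $\nabla^2V_t(y)=\E\nabla^2V(X)-\Cov\nabla V(X)$, we have $h\le A+\Sigma$.

\emph{The mean Hessian.} Let $\xi=-\nabla\log q_y^t(X)$, so that $\E\xi\xi^{\mathrm T}=t^{-1}I+\E\nabla^2V(X)$. For a unit vector $u$, integration by parts gives
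\[
 |\E\ip u{\nabla^2\psi_i\,u}|=\bigl|\E[\ip{\nabla\psi_i}{P_iu}\ip\xi{P_iu}]\bigr|\le L_i|P_iu|^2\sqrt{t^{-1}+A(t)} .
\]
Summing over $i$ gives $A\le\beta_0+L\sqrt{t^{-1}+A}$. Hence
\[
 A(t)\le2\beta_0+L^2+2L/\sqrt t\le4\sqrt{b_0/t}\qquad(t\le1/b_0).
\]

\emph{The covariance at a tiny scale.} We first prove a variance form of the Gaussian Brascamp--Lieb inequality; compare~\cite{cce}. Under an isotropic Gaussian, let $\mathsf P_i$ be conditional expectation given $P_ix$. On the Hermite chaos of order $j\ge1$ it acts as $P_i^{\otimes j}\preceq P_i\otimes I$. So $\sum_iL_i\mathsf P_i\preceq L$ on centered functions. Let $F_i$ be $\partial_u\psi_i$ minus its mean, and let $F=\sum_iF_i$. Then $\norm{F_i}_2\le L_i|P_iu|$, and
\[
 \norm F_2^2=\sum_i\ip{F_i}{\mathsf P_iF}\le\Bigl(\sum_iL_i|P_iu|^2\Bigr)^{1/2}\Bigl(\sum_iL_i\norm{\mathsf P_iF}_2^2\Bigr)^{1/2}\le L\norm F_2 .
\]
Thus $\partial_u\psi$ has Gaussian variance at most $L^2$.

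Now let $t\le t_*:=1/(Cb_0d^6)$, and let $z$ solve $z+t\nabla U(z)=y$. The score of $q_y^t$ relative to $\N(z,tI)$ has norm at most $\beta_0|x-z|+dL$. The identity $\E\ip{X-z}\xi=d$ then gives $\E|X-z|^2\le Ctd$. By the Gaussian LSI, $\KL(q_y^t\Vert\N(z,tI))\le Ctb_0d^2\le d^{-4}$, provided the constant in $t_*$ is large. Pinsker's inequality gives
\[
 \Var\partial_u\psi(X)\le L^2+(2dL)^2d^{-2}.
\]
Also $\Var\partial_uU(X)\le C\beta_0^2td$. Hence $\Sigma(t)\le Cb_0$ for $t\le t_*$.

\emph{Doubling the scale.} A draw from $q_y^t$ can be made by drawing $Y'$ with density proportional to $\e^{-V_{t/2}(y')-|y'-y|^2/t}$, and then drawing from $q_{Y'}^{t/2}$. If $h(t/2)\le1/t$, the law of $Y'$ is $t^{-1}$-strongly log-concave. The law of total covariance and the Poincar\'e inequality then give
\[
 \Sigma(t)\le\Sigma(t/2)+t\,h(t/2)^2 .
\]
Let $\bar\Sigma=C_2b_0\log d$ and $b=100\bar\Sigma$. We claim that $\Sigma(t)\le\bar\Sigma$ for $t\le1/b$. Suppose this holds at $t/2,t/4,\dots$. For each $s\in\{t,t/2,\dots\}$ we have $h(s/2)\le4\sqrt{2b_0/s}+\bar\Sigma\le1/s$, and so
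\[
 \Sigma(s)\le\Sigma(s/2)+64b_0+2s\bar\Sigma^2 .
\]
At most $C\log d$ halvings bring $t$ below $t_*$. Thus $\Sigma(t)\le Cb_0\log d+4t\bar\Sigma^2\le\bar\Sigma$ when $C_2$ is large. The claim follows by induction. Finally, $h(t)\le4\sqrt{b_0/t}+b/100\le\sqrt{b/t}$ for $t\le1/b$.\qed

\section{Construction of the circuits}\label{app:circuits}

\subsection{Derivative estimates}
A \emph{flattening} of a tensor splits its indices into a nonempty set of inputs and a nonempty set of outputs, and views the tensor as a linear map.

\begin{lemma}\label{lem:flat}
For $j\ge2$, every flattening of $K^{(j)}_\rho(x)$ has operator norm at most $6^jj!$.
\end{lemma}
\begin{proof}
Put $s=(1-\rho^2)t\ge3t/4$ and $z=y/\sqrt t+\rho x$. Let $X$ have density proportional to $\exp(-V_{s-t/2}(\sqrt tX)-|X-z|^2)$. Its potential has Hessian at least $2-2\sqrt t\ge1$, so $X$ satisfies $1$-PI. The field $f(X)=g_{s-t/2}(\sqrt tX)$ is $2$-Lipschitz. With $e_a=\e^{\ip aX}/\E\e^{\ip aX}$, we have $g_s(\sqrt t(z+a/2))=\E[fe_a]$.

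Put $h_a=(f-\E[fe_a])e_a$. Let $A_i(X)$ and $H_i(X)$ be the coefficient tensors of degree $i$ in the power series of $e_a$ and $h_a$, taken symmetric in the $a$ indices. For a random tensor $A$, write $\norm A_*=\sup_{|T|=1}\norm{\ip AT}_{L^2}$. We have
\[
 \E e_a=1,\qquad\E h_a=0,\qquad\nabla_Xe_a=ae_a,\qquad\nabla_Xh_a=e_a\nabla f+a\otimes h_a .
\]
Comparing coefficients and applying PI gives
\[
 \norm{A_i}_*\le\norm{A_{i-1}}_*\le1,\qquad\norm{H_i}_*\le2\norm{A_i}_*+\norm{H_{i-1}}_*\le2(i+1),
\]
where $A_0=1$ and $H_{-1}=0$. Now use the identity
\[
 \E[fe_{a+a'}]-\E[fe_a]=\E[h_ae_{a'}]\,/\,\E[e_ae_{a'}] .
\]
View each coefficient of bidegree $(i,l)$ as a map from the $a'$ indices to the remaining indices. In the numerator its norm is at most $2(i+1)$. The denominator is $1$ plus terms with $i,l\ge1$, each of norm at most $1$. Multiplying series takes tensor products and then symmetrizes on each side, so these norms are submultiplicative. The quotient is therefore majorized, coefficient by coefficient, by the scalar series
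\[
 \frac2{(1-a)^2(1-a')}\Bigl(1-\frac{aa'}{(1-a)(1-a')}\Bigr)^{-1}.
\]
This equals $9$ at $a=a'=1/3$, so its $(i,l)$ coefficient is at most $9\cdot3^{i+l}$.

For $l\ge1$ and $j=i+l+1$, the corresponding coefficient on the left is $2^{1-j}K^{(j)}/(i!\,l!)$. That flattening of $K^{(j)}$ thus has norm at most $9\cdot6^{j-1}(j-1)!\le6^jj!$. Since $K^{(j)}$ is symmetric, every flattening is of this form.
\end{proof}

Let $k$ be large and put $W=(10k)^3$. For a smooth tensor field $\Phi(x,p)$ whose derivatives grow at most polynomially, define
\[
 \norm\Phi_{(m)}=\max_{0\le i\le m}W^{-i}\norm{\nabla^i\Phi}_{L^2(\nu_\rho\otimes\gamma)},\qquad\nabla=(\nabla_x,\nabla_p).
\]
A gradient adds an index, a divergence removes one, and a flattening acts on some of the indices. The other indices are left unchanged. Direct computation, using $D\g=\nabla_x^*K$, gives
\begin{equation}\label{eq:comm}
 [\partial_i,\partial_l^*]=\delta_{il}+\rho^2\sqrt t\,K_{il},\qquad
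 [D,\nabla_x]=\rho\sqrt t\,K\circ\nabla_x,\qquad
 [D,\nabla_x^*]=\rho\sqrt t\,\nabla_x^*\circ K .
\end{equation}
The operator $D$ commutes with $\nabla_p$ and $\nabla_p^*$.

\begin{lemma}\label{lem:sobolev}
Let $m\le10k$ and $2\le j\le10k$.
\begin{enumerate}[label=(\roman*)]
\item Every flattening satisfies $\norm{K^{(j)}\Phi}_{(m)}\le2\cdot6^jj!\,\norm\Phi_{(m)}$.
\item For $m\ge1$, each of $\nabla_x,\nabla_p,\nabla_x^*,\nabla_p^*$ has norm at most $2W$ from $\norm\cdot_{(m)}$ to $\norm\cdot_{(m-1)}$.
\item If $D\Phi=0$ for $0\le\rho\le1/k$, then $\norm\Phi_{(m)}$ varies by at most a factor $2$ on this interval.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Apply the Leibniz rule, and count the new indices of $\nabla_x^lK^{(j)}=\rho^lK^{(j+l)}$ as outputs. By Lemma~\ref{lem:flat}, the operator norm is at most
\[
 \sum_l\binom ml6^{j+l}(j+l)!\,W^{-l}\le6^jj!\sum_l\Bigl(\frac{10k\cdot6\cdot20k}W\Bigr)^l\le2\cdot6^jj! .
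\]

(ii) For gradients this is immediate. The potential of $\nu_\rho\otimes\gamma$ has Hessian at most $2I$. Integration by parts therefore gives $\norm{\nabla^*\Phi}_{L^2}^2\le\norm{\nabla\Phi}_{L^2}^2+2\norm\Phi_{L^2}^2$ for either divergence. By~\eqref{eq:comm}, the difference $\nabla^i\nabla^*\Phi-\nabla^*\nabla^i\Phi$ is a sum of $i$ terms $\nabla^l(H\nabla^{i-1-l}\Phi)$, where $H$ is $I$ or $I+\rho^2\sqrt tK$. By (i), each has $L^2$ norm at most $CW^{i-1}\norm\Phi_{(m)}$. The operator norm is thus at most $W+2+Ck/W\le2W$.

(iii) By~\eqref{eq:comm}, $D\nabla^i\Phi$ is a sum of $i$ terms $\rho\sqrt t\,\nabla^l(K\nabla_x\nabla^{i-1-l}\Phi)$. So its $L^2$ norm is at most $C\rho kW^i\norm\Phi_{(m)}$. The flow of $D$ transports $\nu_\rho\otimes\gamma$, so this bounds the rate of change of $\norm{\nabla^i\Phi}_{L^2}$. Gr\"onwall's inequality gives the factor $\e^{C/k}$.
\end{proof}

We next derive the centering flow. Assume $r\le1/k$. Let $\Theta^\lambda_{\rho\to\rho'}$ be the lifting flow with gain $\lambda$, in the coordinates $(x,p)$. The maps
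\[
 \Gamma_\rho^\lambda=\Theta^0_{\rho\to r}\circ\Theta^\lambda_{0\to\rho}\circ\Theta^0_{r\to0}\qquad(0\le\rho\le r)
\]
preserve $\nu_r\otimes\gamma$, and $\Gamma_0^\lambda$ is the identity. Since $D(\phi\circ\Theta^0_{\rho\to r})=0$,
\begin{equation}\label{eq:duhamel}
 \partial_\rho(\phi\circ\Gamma_\rho^\lambda)=\lambda(\mathcal B_\rho\phi)\circ\Gamma_\rho^\lambda,\qquad
 \mathcal B_\rho\phi:=\bigl[\mathcal A_\rho(\phi\circ\Theta^0_{\rho\to r})\bigr]\circ\Theta^0_{r\to\rho}.
\end{equation}
Each $\mathcal B_\rho$ is a vector field that is divergence-free for $\nu_r\otimes\gamma$. So is $\mathcal B=\int_0^r\mathcal B_\rho\,d\rho$. The probability flow has a bounded Jacobian, and $\nabla_x^*K=D\g$. Hence~\eqref{eq:A} gives
\begin{equation}\label{eq:B}
 |\mathcal Bx|\le Cr|p|,\qquad\mathcal Bp=g_t(y)-\g_r(x).
\end{equation}
Thus $\mathcal B$ has linear growth, and its flow preserves $\nu_r\otimes\gamma$.

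\begin{lemma}\label{lem:high}
There is an absolute constant $C_0$, independent of $r\le1/k$, such that the following have $L^2$ norm at most $k^{C_0k}\sqrt d$.
\begin{enumerate}[label=(\alph*)]
\item The $k$th derivatives of $\g$, $Kp$ and $\rho K^2p$ along a lifting flow with law $\nu_\rho\otimes\gamma$.
\item Any product of $k$ or $k+1$ operators $\mathcal B_\rho$, applied to $x$, $p$ or $\g_r$, under $\nu_r\otimes\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
It suffices to bound the component along each unit vector $u$ by $k^{C_0k}$.

(a) A \emph{word} is a tensor field obtained from the constant $u$ by applying a sequence of letters. A letter is a gradient, a divergence, multiplication by $\rho$, or a flattening of some $K^{(j)}$ with $j\ge2$. Constant factors of modulus at most one are allowed. A flattening of $K^{(j)}$ has length $j$ and weight $6^jj!$. Every other letter has length and weight $1$. Lengths add and weights multiply. By Lemma~\ref{lem:sobolev}, a word of length at most $10k$ has $L^2$ norm at most $(2W)^{10k}$ times its weight.

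The quantities $\ip u{Kp}=\nabla_p^*Ku$ and $\ip u{\rho K^2p}=\rho\nabla_p^*KKu$ are words of length at most $6$. So are the two terms of
\[
 (D+\lambda\mathcal A_\rho)\ip u\g=\nabla_x^*Ku+\lambda\rho\nabla_p^*KKu .
\]
We claim that $D+\lambda\mathcal A_\rho$ maps a word of length at most $10k$ to a sum of words that are longer by at most $4$, with total weight larger by a factor of at most $Ck^3$. Applying this $k$ times proves (a).

For $\mathcal A_\rho$ the claim follows from~\eqref{eq:A}. The operator $D$ acts on one letter at a time. For gradients and divergences use~\eqref{eq:comm}, and note that $D\rho=1$. For a flattening of $K^{(j)}$ use~\eqref{eq:DK}. Its first term satisfies
\[
 \sum_l(\partial_l^*K_{lS})\Phi=\sum_l\partial_l^*(K_{lS}\Phi)+\sum_lK_{lS}\,\partial_l\Phi ,
\]
which gives two words. The index $l$ is an output in the first and an input in the second.

Consider a product term $\sum_lK_{lA}K_{lA^c}$. The sets $A,A^c$ are nonempty, and $S$ contains both an input and an output. So one of the two sets contains an input while the other contains an output. Apply first the factor belonging to the former, with $l$ as an additional output. Then apply the other factor, with $l$ as an additional input. Both are flattenings. The total weight of these terms is
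\[
 \sum_{a=1}^{j-1}\binom ja6^{j+2}(a+1)!\,(j-a+1)!\le Cj^3\,6^jj! .
\]
Summing over the letters proves the claim.

(b) Lemma~\ref{lem:sobolev} and~\eqref{eq:A} give $\norm{\mathcal B_\rho\phi}_{(m-2)}\le CW^2\norm\phi_{(m)}$. The operators annihilate constants. After centering, each of $\ip ux$, $\ip up$ and $\ip u{\g_r}$ has $\norm\cdot_{(10k)}\le C$. This follows from Lemma~\ref{lem:flat} and PI for the $\frac12$-strongly log-concave law $\nu_r\otimes\gamma$. Now iterate.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:circuits}}
Take $C_0$ from Lemma~\ref{lem:high} and $r=k^{-C_0-1}$. Call a quantity \emph{moderate} if it is at most $k^C$, with $C$ independent of $C_1$. Write $X\approx X'$ if $\E|X-X'|\le k^C2^{-k}\omega(y)$. The construction has a bounded number of stages, and we take $C_1$ larger than all exponents that occur.

Along the probability flow, Lemma~\ref{lem:basic} gives $|\dot x|\le8\sqrt t(\omega(y)+|x|)$. Starting from $\nu_0=\gamma$ and applying Gr\"onwall's inequality, we obtain
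\begin{equation}\label{eq:moments}
 \E_{\nu_\rho}(|x|+|\g_\rho|)\le C\omega(y),\qquad W_1(\nu_\rho,\gamma)\le C\sqrt t\,\omega(y).
\end{equation}

\emph{Stability.} Consider a readout of moderate size. Each map $g_s(\sqrt t\,\cdot)$ is $2$-Lipschitz. If the inputs change by at most $\delta$, then the largest change $\delta'$ of an argument satisfies $\delta'\le k^C(\delta+\mu\delta')$. Similarly, the largest value $\Omega'$ of $\omega(\sqrt t\,a)$ satisfies $\Omega'\le k^C(M+\sqrt t\sum_l|u_l|+\mu\Omega')$. Since $\mu\le1/Q$, the last term can be absorbed in both inequalities. This gives moderate Lipschitz constants and the stated bound on arguments.

\emph{Interpolation.} Call a random curve on an interval of length $r$ or $2r$ \emph{regular} if its $k$th derivative has $L^1$ norm at most $Ck^{C_0k}\sqrt d$ throughout. It then differs from its Taylor polynomial of degree $k-1$ by at most $C2^{-k}\sqrt d$ in $L^1$.

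Interpolate at $k$ Chebyshev nodes $s_l$. This gives linear rules for the integral over any subinterval and for the derivative at an endpoint. The rules are exact for polynomials of degree less than $k$. Their weights are moderate, by boundedness of the Lagrange basis and Markov's polynomial inequality. They are therefore correct up to $\approx$ for regular curves.

\emph{Picard iteration.} Let $z$ be a random curve with initial value $z_0$, such that $\dot z$ is regular and $\E|\dot z|\le k^C\omega(y)$. Suppose $\dot z(s)\approx\mu F_s(z(s))$, where the $F_s$ are readouts of moderate size that may have further inputs. With the integration weights $w_{jl}$, set
\[
 z_j^{(0)}=z_0,\qquad z_j^{(m+1)}=z_0+\mu\sum_lw_{jl}F_{s_l}(z_l^{(m)}).
\]
The error $\max_j\E|z_j^{(m)}-z(s_j)|$ contracts by a factor $\mu k^C\le1/2$, up to an additive $k^C2^{-k}\omega(y)$. After $k$ iterations and one more integration, we have for every $s$
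\[
 z(s)\approx z_0+\mu\sum_lw_l(s)F_{s_l}(z_l^{(k)}).
\]
The sum is a readout of moderate size. Indeed, an iterate depends on the previous one only through gates, so coefficients do not compound.

\emph{Step 1: the probability flow.} Its velocity $-\sqrt t\,\g_\rho(x)$ is $\mu$ times a readout, because $\sqrt t\le\mu$. It is regular by Lemma~\ref{lem:high}(a). Picard iteration on $[0,2r]$, started from $G$, gives (a).

\emph{Step 2: one Hessian product.} Start the probability flow from $p\sim\gamma$. The curve $\g_\rho(x(\rho))$ is regular, and its derivative at $0$ is $\sqrt t\,\nabla^2V_t(y)p$. Step 1 and the derivative rule approximate this vector by a readout.

Apply this with $(t,y)$ replaced by $((1-\rho^2)t,\,y+\rho\sqrt t\,x)$, where $\rho\le r$. After multiplying by $(1-\rho^2)^{-1/2}$, we obtain a readout $S_1$ with
\[
 S_1(c+\rho x,p)\approx K_\rho(x)p\qquad\text{for }(x,p)\sim\nu_\rho\otimes\gamma .
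\]
Here we averaged the error over $x$ using~\eqref{eq:moments}. All scales that occur are at least $(1-4r^2)(1-r^2)t\ge(1-5r^2)t$.

\emph{Step 3: two Hessian products.} Step 2 requires a standard Gaussian direction, so it cannot be applied to $Kp$. Instead take an independent $\tilde p\sim\gamma$, freeze $K=K_\rho(x)$, and solve
\[
 p'(s)=-\mu K\tilde p(s),\qquad\tilde p\,'(s)=\mu Kp(s)\qquad(0\le s\le r).
\]
Since $K$ is symmetric, this flow is orthogonal. Given $x$, both vectors therefore remain standard Gaussian, and Step 2 approximates the velocity at every time. The curves are regular because $\norm K\le2$. Picard iteration approximates $\tilde p(s)$, and Step 2 then approximates $K\tilde p(s)$. The derivative of this last curve at $0$ is $\mu K^2p$. So there is a readout $S_2$ with
\[
 S_2(c+\rho x,p,\tilde p)\approx\mu K_\rho(x)^2p .
\]

\emph{Step 4: the lifting flow.} The vector $p=w-\lambda\g_\rho(x)$ is $w$ minus a multiple of a gate. Along a lifting flow with law $\nu_\rho\otimes\gamma$,
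\[
 \dot x\approx-\sqrt t\,\g_\rho(x)+\lambda S_1,\qquad\dot w\approx\rho(\lambda^2/\mu)S_2 .
\]
Both right sides are $\mu$ times a readout of moderate size, and the velocity is regular by Lemma~\ref{lem:high}(a). Picard iteration applies on $[0,r]$ in either direction. It expresses the change in $w$ as $\lambda^2/\mu$ times a readout of moderate size. Start at $\rho=r$ from $x=(c'-c)/r$ and the given $w$, with $\tilde p=G$. Proposition~\ref{prop:lift} then gives (b).

\emph{Step 5: the centering flow.} Let $(x,p)\sim\nu_r\otimes\gamma$ and $\tilde p=G'$. For $0\le s\le r$, let $\xi(s)$ be the $x$ component of $\Gamma_r^{\mu s}(x,p)$. To compute it, run the probability flow from $r$ to $0$, set $w=p+\mu s\,g_t(y)$, and run Step 4 forward with gain $\mu s$. This approximates $\xi(s)-x$ by $\mu$ times a readout.

Iterate the integral form of~\eqref{eq:duhamel} $k$ times, and bound the remainder by Lemma~\ref{lem:high}(b), using that the maps $\Gamma$ preserve the measure. It follows that $\xi(s)-x$ is within $2^{-k}\sqrt d$, in $L^2$, of a polynomial in $s$ of degree less than $k$ with linear coefficient $\mu\mathcal Bx$. The derivative rule therefore approximates $\mu\mathcal Bx$ by $\mu$ times a readout. By~\eqref{eq:B}, $\mathcal Bp$ is itself a readout.

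Now follow the field $-(\lambda/r)\mathcal B$ for time $r$, from $x(0)=(c'-c)/r$ and $p(0)=G$. This flow is stationary. By Lemma~\ref{lem:high}(b), its velocity and the curve $\g_r(x(s))$ are regular. By~\eqref{eq:B},
\[
 G+\frac\lambda r\int_0^r\g_r(x(s))\,ds=p(r)+\lambda g_t(y)\sim\N(\lambda g_t(y),I).
\]
Picard iteration gives approximations $\hat x_l$ of $x(s_l)$. The integration rule then gives (c), with outer terms $g_{t'}(\sqrt t(c+r\hat x_l))$.

\emph{The coefficient of $c$.} In $f_1$ it equals $1$. In $f_2$ and $f_3$, every argument is $c+\rho\hat x$ with $0\le\rho\le r$, possibly plus a multiple of a momentum variable. Here $\hat x$ equals $(c'-c)/r$ plus gates, and each momentum variable equals $w$, $G$ or $G'$ plus gates. The coefficient of $c$ is thus $1-\rho/r$. It vanishes in the outer terms of $f_3$, where $\rho=r$.\qed

\section{Analysis of the recursion}\label{app:recursion}
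We prove Proposition~\ref{prop:step}. Since $Q=n^{3C_1}$, we have $\tau=\theta^{120}\ge n^{-Cn}$. Since $k=n^3$, we also have, for large $n$,
\begin{equation}\label{eq:small}
 2^{-k}\le Q^{-8}\theta^n .
\end{equation}

\subsection{Deterministic query accounting}
\emph{Rungs.} We claim that in every symbol $[i,t,c]$, the symbols $X_l$ of the sum $c$ have rung at least $i^--1$. This holds for the initial symbols, which all have rung $-2$.

Consider the symbols created in a call of rung $i$. The argument of a new symbol of rung $i^-$ contains only symbols of rung $i^-$ and symbols of the sum $c$, so the claim holds for it. A new symbol of rung $i+1$ is created inside $\Chain$. The expressions $\tilde c_l$ contain only symbols of rung $i^-$, because $c$ has coefficient zero in the outer terms of $f_3$. So the argument of the new symbol contains only rung $i^-\ge(i+1)^--1$. This proves the claim.

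\emph{Depth.} A call with parameters $(i,\ell)$ therefore makes only calls with parameters $(i+1,\ell)$, or $(i',\ell^-)$ with $i'\ge\min(i,0)-3$. In each case $5\ell-i$ drops by at least one. This quantity starts at $5n+2$ and is positive in every nonterminal call. So the depth is at most $5n+3$.

The relations $0\le\ell\le n$ and $i\ge-2-3(n-\ell)$ are also preserved. Hence all rungs are at least $-3n-2$, and~\eqref{eq:ladder} applies.

\emph{Masses.} Every gain $\lambda$ passed to a readout in a call of rung $i$ is at most $(1+v)^{(J+1)/2}R\lambda_i\le2R\lambda_i$. By~\eqref{eq:ladder},
\[
 \max(\lambda,\sqrt\tau)\le\mu\le1/Q,\qquad\lambda^2/\mu\le\lambda_{i+1}/R .
\]
So Proposition~\ref{prop:circuits} applies. Moreover, the new symbols in any one linear combination have mass at most $Q^2/R=Q^{-8}$. The coefficients $a_l$ of the calls to $\Chain$ satisfy the same bound.

The argument of a new symbol is formed from at most $Q$ new symbols and at most one older argument, whose coefficient lies in $[0,1]$. It is then multiplied by $\sqrt{t/s}\le(1-5r^2)^{-1/2}$. By the depth bound, fewer than $k$ such substitutions are nested. Every argument is therefore a sum of at most $kQ\le Q^2$ symbols, with mass at most $2kQ^{-8}\le Q^{-6}$. In particular, all the square roots in the algorithm are real.

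\emph{Queries.} Including its subroutines, one call makes at most $Q$ queries and at most $Q^5$ immediate calls to $\Eval$. The total number of queries is at most $Q^{Cn}\le n^{Cn}$.

\subsection{Error bounds}
Let $\Omega(t,c)$ be the largest of $\omega(\sqrt t\,c)$ and the values $\omega(\sqrt s\,a)$, over all symbols $[\,\cdot\,,s,a]$ nested in $c$ at any depth. We prove, from the leaves of the recursion upward, that
\begin{equation}\label{eq:induction}
 W_1\bigl(\Law\Eval([i,t,c],\ell),\ \N(\lambda_ig_t(\sqrt t\,c),I)\bigr)\le\theta^\ell\,\Omega(t,c).
\end{equation}
Here the known vectors in $c$ are arbitrary and fixed. For a terminal call, the left side is at most $8\lambda_i\Omega(t,c)$, and~\eqref{eq:ladder} gives the claim.

Fix a nonterminal call. Put $\epsilon=\theta^\ell$ and $\epsilon^-=\theta^{\ell^-}\le1$. By~\eqref{eq:ladder}, every gain $\lambda\le2R\lambda_i$ satisfies
\begin{equation}\label{eq:gain}
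 Q\lambda\le Q^{-7},\qquad Q\lambda\epsilon^-\le Q^{-7}\epsilon .
\end{equation}
The calls inside $\Noisy$ are independent, so we may couple them to independent Gaussians. The distance from $\Noisy(a,\sigma^2,\ell')$ to $\N(a,\sigma^2I)$ is therefore at most the mass of $a$ times the largest error of those calls. By Proposition~\ref{prop:circuits}, a symbol formed from a readout with center $c$ and inputs $u_l$ has $\Omega$-value at most
\begin{equation}\label{eq:Omega}
 \Omega(t,c)+Q\Bigl(M+\sqrt t\sum_l|u_l|\Bigr).
\end{equation}

\emph{The subroutine $\Down$.} Let $y=\sqrt t\,c$ and $\Omega=\Omega(t,c)$. After averaging over $G$, the error of $\Noisy$ is at most $CQ^{-5}\epsilon^-\Omega$. Proposition~\ref{prop:circuits}(a), \eqref{eq:reserve} and~\eqref{eq:small} then give
\begin{equation}\label{eq:down}
 W_1\bigl(\Law\Down(t,c),\mathcal R_t(y,\cdot)\bigr)\le\sqrt t\,\epsilon^-\Omega,\qquad
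 \E\,\omega(\Down(t,c))\le\omega(y)+C\sqrt t\,\Omega .
\end{equation}
The second bound follows from the first and~\eqref{eq:moments}. The Gaussian steps of $\Chain$ have $t_j\le2^{-4k}$. By~\eqref{eq:moments} and~\eqref{eq:small}, they satisfy~\eqref{eq:down} as well.

\emph{The subroutine $\Chain(\lambda,t,c)$.} Put $Y_0=\sqrt t\,c$, $\Omega_0=\Omega(t,c)$, and $\Omega_j=\omega(Y_j)$ for $j\ge1$. By~\eqref{eq:down}, $\E\Omega_j\le(1+C\sqrt\tau)^J\Omega_0\le2\Omega_0$. Define
\[
 e_j=W_1\bigl(\Law(w_j\mid Y_j),\ \N(\lambda^{(j)}g_{t_j}(Y_j),I)\bigr),\qquad\bar e_{j+1}=\E[e_{j+1}\mid Y_j].
\]
Given $Y_{j+1}$, the vector $w_{j+1}$ is independent of $Y_j$. Condition on $Y_j$, write $\lambda'=\lambda^{(j+1)}$, and make three replacements in the formula for $\sqrt{1+v}\,w_j$.
\begin{enumerate}
\item Replace $\Noisy$ by the exact value of its expression plus $\N(0,vI)$. We have $\E|w_{j+1}|\le\bar e_{j+1}+C\Omega_j$. By~\eqref{eq:Omega}, the cost is at most $CQ^{-7}\epsilon(\Omega_j+\bar e_{j+1})$.
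\item Replace $w_{j+1}$ by $\lambda'g_{t_{j+1}}(Y_{j+1})+G'$. The value of the expression is $(1+Q\lambda')$-Lipschitz in $w_{j+1}$, so the cost is at most $(1+Q\lambda')\bar e_{j+1}$.
\item Replace $Y_{j+1}$ by a draw from $\mathcal R_{t_j}(Y_j,\cdot)$. The value is now $CQ\lambda'$-Lipschitz in $Y_{j+1}/\sqrt{t_j}$. By~\eqref{eq:down}, the cost is at most $CQ\lambda'\epsilon^-\Omega_j$.
\end{enumerate}
By Proposition~\ref{prop:circuits}(b), the result is within $Q2^{-k}\Omega_j$ of $\N(\lambda'g_{t_j}(Y_j),(1+v)I)$. Together with~\eqref{eq:small} and~\eqref{eq:gain}, this gives
\[
 e_j\le(1+Q^{-2})\,\bar e_{j+1}+Q^{-5}\epsilon\,\Omega_j .
\]
Only exact readouts and the smoothed fields were required to be Lipschitz in this argument.

At the bottom of the chain, $e_J\le|\nabla V(Y_J)-g_{t_J}(Y_J)|$. Given $Y_{J/2}$, the point $Y_J$ is Gaussian with mean $Y_{J/2}$ and variance $s=t_{J/2}-t_J$, and $t_J/s\le2^{1-4k}$. Lemma~\ref{lem:basic} and $\beta d\le2^k$ give $\E e_J\le C2^{-k}\Omega_0$. Since $J\le Q$, iteration yields
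\begin{equation}\label{eq:chain}
 e_0\le2\bigl(C2^{-k}+2JQ^{-5}\epsilon\bigr)\Omega_0\le\epsilon\,\Omega_0 .
\end{equation}

\emph{The call itself.} Let $\Omega=\Omega(t,c)$. By~\eqref{eq:chain} and~\eqref{eq:Omega}, replacing all calls to $\Chain$ by exact Gaussians costs at most $CQ^{-7}\epsilon\Omega$. Before the division by $\sqrt{1+v}$, the output is then $G+\lambda f_3(c,Y'/\sqrt t,G,G')$ plus an independent $\N(0,vI)$ vector. Replacing $Y'$ by an exact backward step costs at most $Q\lambda\epsilon^-\Omega$. Proposition~\ref{prop:circuits}(c) contributes $Q2^{-k}\Omega$. The sum of these errors is at most $\epsilon\Omega$, which proves~\eqref{eq:induction}.

\emph{Total variation.} In $\widehat{\mathcal R}_t(y,\cdot)$ we have $\Omega=\omega(y)$ and $\epsilon^-=\theta^n$. The proof of~\eqref{eq:down} still applies if the variance $\frac34r^2$ is replaced by $\frac12r^2$, both in $\Down$ and in~\eqref{eq:reserve}. Hence, after division by $\sqrt t$, the two kernels are convolutions of $\N(0,\frac14r^2I)$ with two laws at $W_1$ distance at most $\theta^n\omega(y)$. Their TV distance is at most $\theta^n\omega(y)/r\le n^{-n^2}\omega(y)$.\qed

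\section{The staircase construction}\label{app:lower}
We prove Theorem~\ref{thm:lower}. Constants here may depend on $\sigma$. For small $\delta>0$, let $\zeta\ge0$ be a smooth $1$-periodic function of mean one, supported in $[0,\delta]+\mathbb Z$, with $\zeta\le C/\delta$ and $|\zeta'|\le C/\delta^2$. Put $h=\delta^{2\sigma/(1-2\sigma)}$. For $u\in[0,1]$, define
\[
 V_{\pm,u}(x)=\tfrac12|x|^2\mp2\int_0^{x_1}\zeta(z/h+u)\,dz=\tfrac12|x|^2\mp2x_1+\phi(x_1).
\]

\emph{Geometry.} The function $\phi$ has oscillation at most $2h$ and is $C/\delta$-Lipschitz. Bounded perturbation gives LSI with constant $\e^{-2h}\ge\e^{-2}$. For a large constant $C'$, the gradient is $\beta$-Lipschitz with $\beta=C'/(\delta^2h)$, and $G_0\le1$. Thus $1/\delta$ is a constant multiple of $\beta^{(1-2\sigma)/(2-2\sigma)}$, and every large $\beta$ arises in this way.

Interpolating between the two bounds on $\phi$ gives
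\[
 |\phi(z+a)-\phi(z)|\le Ch^{1-2\sigma}(|a|/\delta)^{2\sigma}=C|a|^{2\sigma}.
\]
The law $q_y^t$ is a Gaussian of covariance $\frac t{1+t}I$, reweighted in its first coordinate by $\e^{\phi(z)-\phi(x_1)}$. Here $z$ is the first coordinate of the Gaussian mean. The weight lies in $[\e^{-2},\e^2]$ and equals $1+O(|x_1-z|^{2\sigma})$. Hence $t^{-1}\Cov(q_y^t)=I+O(t^\sigma)$ for $t\le1$.

\emph{Indistinguishability.} Suppose an algorithm makes at most $1/(10\delta)$ queries and has TV error at most $1/10$ on the family. Run it against the oracle $x\mapsto x$, and call the output $X^\circ$. Draw $u$ uniformly and independently of this run. Each query satisfies $\zeta(x_1/h+u)\ne0$ with probability at most $\delta$. So, for either sign, the run on $V_{\pm,u}$ with the same seed returns $X^\circ$ with probability at least $0.9$.

For small $h$, the target of $V_{\pm,u}$ gives mass at least $0.9$ to $\{\pm x_1>0\}$. The output on $V_{\pm,u}$ therefore lies in this set with probability at least $0.8$. It follows that the disjoint events $\{X_1^\circ>0\}$ and $\{X_1^\circ<0\}$ each have probability at least $0.7$, which is impossible.\qed

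\end{document}
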